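\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ttt}{\mathbf{t}}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\me}{\mathrel{{-}{=}}}

\title{The Price of Progressive Approximation:\\ Sharp Error Schedules for Cascades of Fixed-Size Modules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a progressive network, the whole state after each module is an approximation of the target, and the next module sees nothing else. We ask how fast the error of such a network can decrease when its modules have a fixed size. For $\alpha$-H\"older maps on $[0,1]^d$, with $0<\alpha\le1$ and $\alpha<d$, ReLU networks of depth $N$ with unconstrained hidden states attain error $N^{-2\alpha/d}$. We show that the optimal progressive rate is $N^{-2\alpha/(d+\alpha)}$, with no logarithmic gap. For Lipschitz targets, the price is therefore exactly one extra input dimension. The lower bound holds for every fixed piecewise linear module architecture and every state dimension. The upper bound holds in state dimension at least $18(d+1)$, for a single infinite sequence of invertible two-neuron residual blocks. One unconstrained coordinate removes the price. In classification, the shift invariance of Softmax supplies such a coordinate, so normalizing the logits between modules changes the optimal exponent.
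\end{abstract}

\section{Introduction}

Classical approximation theorems judge a neural network by its last layer \cite{Cybenko,Hornik}. For this criterion, the power of depth is well understood. Yarotsky \cite{Yarotsky} proved that ReLU networks of fixed width and depth $N$ approximate $\alpha$-H\"older functions of $d$ variables with error $O(N^{-2\alpha/d})$, and that the exponent is optimal. His networks spend most of their layers extracting stored bits \cite{BMM}, and their hidden states bear no resemblance to the target.

Wang \cite{Wang} proposed a stricter picture. A network is a cascade of modules on the output space, the state after module $i$ is within $\varepsilon_i$ of the target, and the bounds $\varepsilon_i$ decrease. Each state must also determine the target, a condition called Target Recoverability (TR). Wang, Wei and Li \cite{WWL} developed this picture for residual networks and based a training method on it. Both papers let each module be as large as necessary. Wang uses a geometric schedule and remarks that module capacity may change it, but neither paper obtains a rate for modules of a given size.

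Rates that hold at every depth are known in other models. Zhang, Shen and Xu \cite{ZSX} obtain geometric $L^p$ rates using sine neurons, and \cite{AllTime} obtains optimal all-time rates for fixed ReLU recurrences. In both, the approximation is a readout of a larger state, whose other coordinates are free to store the input and to compute. A progressive cascade has no such coordinates. All of its memory and computation must fit inside the current error.

This paper determines what that restriction costs. Its contributions are the following.

\begin{itemize}
\item We prove a capacity inequality for progressive cascades. In the usual bound (number of parameters)$\times$(depth), the depth is replaced by the area under the error curve, up to an additive logarithm. This excludes every schedule of order $o(N^{-2\alpha/(d+\alpha)})$.
\item We attain the schedule $N^{-2\alpha/(d+\alpha)}$, uniformly in the input and at every depth, with TR at every layer.
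\item We show that a single free coordinate restores the rate $N^{-2\alpha/d}$ at every depth, and we apply this to Softmax classifiers.
\end{itemize}

\section{Error Schedules of Progressive Module Networks}

\subsection{Problem Setup}

Let $m\ge d$ and $\X=[0,1]^d$, regarded as a subset of $\R^m$ by appending zeros. Throughout,
\[
0<\alpha\le1,\qquad \alpha<d,\qquad \gamma:=\frac{2\alpha}{d+\alpha}.
\]
Thus only the case $d=\alpha=1$ is excluded, and $\gamma<1$. Vectors carry the Euclidean norm. We write $C^\alpha=C^\alpha(\X,\R^m)$ for the Banach space with norm
\[
\|f\|_\alpha=\|f\|_\infty+\sup_{\x\ne\x'}\frac{\|f(\x)-f(\x')\|}{\|\x-\x'\|^\alpha}.
\]
A \emph{cascade} is a sequence of modules $H_1,H_2,\ldots:\R^m\to\R^m$. Its states are
\[
\phi_N=H_N\circ\cdots\circ H_1|_{\X}.
\]
We ask for which sequences $\varepsilon_N$ one can achieve $\|\phi_N-f\|_\infty\le\varepsilon_N$ for all $N$ at once, with modules of fixed size.

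\subsection{Key Assumptions and Preliminaries}

\textbf{Assumption (Fixed Size).}
A map $H:\R^m\to\R^m$ belongs to $\mathcal M_K$ if there are $K$ closed half-spaces such that $H$ is affine on each of the at most $2^K$ sets determined by membership in them. A cascade is \emph{bounded} if all its modules lie in one class $\mathcal M_K$. Weights are unrestricted.

Every fixed ReLU architecture lies in some $\mathcal M_K$: take one half-space for each neuron and each activation pattern of the neurons before it. The same holds for leaky ReLU, maxout and max-pooling, with or without skip connections inside a module.

\medskip\noindent\textbf{Definition (Ramp Block).}
With $\sigma(t)=\max(t,0)$, a \emph{ramp block} is a module
\[
H(\y)=\y+c\,\big(\sigma(y_b-s)-\sigma(y_b-t)\big)\,\mathbf e_a,\qquad a\ne b .
\]
It is a residual block with two neurons, and also an additive coupling layer \cite{NICE}. It lies in $\mathcal M_2$ and is a homeomorphism of $\R^m$.

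\medskip\noindent\textbf{Condition (Target Recoverability).}
Following \cite{Wang}, a state $\phi_N$ satisfies TR if $f=h_N\circ\phi_N$ for a continuous map $h_N$. Injective states satisfy TR.

We take only definitions from \cite{Wang}. Its lemma that TR maps are dense is false as stated: for $d=m=1$ and $f(x)=x$, the TR maps are the injective functions.

\subsection{Main Result}

\begin{theorem}[Optimal Progressive Rate]\label{th:main}
\leavevmode
\begin{itemize}
\item[(a)] Let $m\ge18(d+1)$. For every $f$ with $\|f\|_\alpha\le1$ there is a cascade of ramp blocks such that
\[
\|\phi_N-f\|_\infty\le C\,N^{-2\alpha/(d+\alpha)}\qquad\text{for all }N\ge1,
\]
where $C=C(d,m,\alpha)$. TR holds at every layer.
\item[(b)] Let $m\ge d$ and $\varepsilon_N=o(N^{-2\alpha/(d+\alpha)})$. The maps $f$ that have a bounded cascade with $\|\phi_N-f\|_\infty=O(\varepsilon_N)$ form a meager subset of $C^\alpha$.
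\end{itemize}
\end{theorem}

Part (b) comes from an inequality that applies to any schedule of finite length.

\begin{proposition}[Capacity Inequality]\label{pr:cap}
For every open ball $\mathcal U\subset C^\alpha$ and every $K$ there is a constant $C$ with the following property. Let $\varepsilon_1\ge\cdots\ge\varepsilon_N>0$. Suppose that each $f$ in a dense subset of $\mathcal U$ has modules $H_1,\dots,H_N\in\mathcal M_K$ with $\|\phi_i-f\|_\infty\le\varepsilon_i$ for all $i\le N$. Then
\begin{equation}\label{eq:cap}
\varepsilon_N^{-d/\alpha}\le C\,N\Big(\log 2N+\sum_{i<N}\varepsilon_i\Big).
\end{equation}
If one requires only that the first coordinate of $\phi_N$ be within $\varepsilon_N$ of $f_1$, then
\begin{equation}\label{eq:classical}
\varepsilon_N^{-d/\alpha}\le C\,N^2 .
\end{equation}
\end{proposition}

\noindent\textit{Note:} Inequality \eqref{eq:classical} is the classical bound \cite{GJ,Yarotsky}, included for comparison and later use. The new statement is \eqref{eq:cap}.

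\subsection{Proof Sketch: Computing Inside the Error}

Complete proofs are in Appendices \ref{ap:upper} and \ref{ap:lower}. To reach error $\varepsilon$, a network must reproduce about $n=\varepsilon^{-d/\alpha}$ bits of information about $f$.

\emph{Lower bound.} A network with $O(N)$ parameters, in which a typical input meets $T$ branchings with unknown outcome, reproduces $O(N(T+\log N))$ bits. In a progressive cascade, the input to module $i+1$ is known in advance up to $O(\varepsilon_i)$. Its branch is uncertain only near one of the $K$ hyperplanes of that module. For a suitably rough target, this happens for a fraction $O(\varepsilon_i)$ of the inputs, however the hyperplanes are placed. Hence $T=O(1+\sum_i\varepsilon_i)$.

\emph{Upper bound.} We round the coordinates of $f$ to multiples of $\varepsilon$ and use their fractional parts as registers. An instruction on these registers is an $\varepsilon$-periodic shear, which costs $O(1/\varepsilon)$ blocks. Storing the bits in words of length $D$ and decoding one word then costs $O(n/D+D/\varepsilon)$ blocks. The best choice of $D$ gives
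\[
N\asymp\sqrt{n/\varepsilon}=\varepsilon^{-1/\gamma}.
\]

Two obstacles remain. First, a continuous coordinate cannot always be rounded, so some registers are corrupted. We arrange that at most $d$ are corrupted for each input, and we cancel their effect exactly. Second, a cheap lookup sees the inputs in the order of the values of $f$, so the words must describe pieces of level sets. We show that all level sets together can be described in $O(n)$ symbols.

\subsection{Discussion}

The exponent $\gamma$ lies strictly between the exponent $\alpha/d$ of grid interpolation and the exponent $2\alpha/d$ of unconstrained depth. Progressive networks therefore keep part of the advantage of bit extraction, but not all of it. Larger fixed modules and larger state dimensions do not improve the exponent. Neither does giving up invertibility.

The construction borrows several devices: bit extraction \cite{BMM,Yarotsky}, shifted grids \cite{Ostrand}, gap coding \cite{Elias}, reversible computation with a history \cite{Bennett}, and cancellation of unknown register contents \cite{BenOrCleve}. The lower bound refines the counting method of Goldberg and Jerrum \cite{GJ}, and it obtains its rough target from the local nondeterminism method for Gaussian fields \cite{Pitt}.

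As in \cite{Wang}, it is the error bounds that decrease; the actual errors may fluctuate below them. As in \cite{Yarotsky}, the weights need high precision, and we make no claim about training. For $d\le m<18(d+1)$ we prove only the lower bound. The constant $18$ has not been optimized.

\section{Probability Approximation: One Free Coordinate in Classification Tasks}

Consider $m$ classes, and let the state be the vector of logits. Write the target posterior as $\mathbf p_f=\mathrm{Softmax}(f,0)$ with $f\in C^\alpha(\X,\R^{m-1})$, and put
\[
\mathrm{err}_N=\|\mathrm{Softmax}\circ\phi_N-\mathbf p_f\|_\infty .
\]
A cascade is \emph{normalized} if every module outputs a vector whose last logit is $0$. Subtracting the last logit from all logits never changes the prediction, so this may look like a harmless convention.

We call $s$ the \emph{optimal exponent} of a family of cascades if two conditions hold. First, every $f$ with $\|f\|_\alpha\le1$ has a cascade in the family with $\mathrm{err}_N\le CN^{-s}$ for all $N$. Second, for every $\varepsilon_N=o(N^{-s})$, only a meager set of $f$ has one with $\mathrm{err}_N=O(\varepsilon_N)$.

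\begin{theorem}[Normalization Changes the Exponent]\label{th:soft}
Let $m>18(d+1)$. The optimal exponent is $2\alpha/(d+\alpha)$ for normalized bounded cascades, and $2\alpha/d$ for all bounded cascades. Both rates are attained with TR at every layer.
\end{theorem}

\noindent\textbf{Proof.}
Use the linear coordinates $y'_j=y_j-y_m$ for $j<m$, and $z=y_m$. The prediction is a Lipschitz function of $\y'$ alone. The inverse function is Lipschitz where all probabilities are bounded below. Hence, once either is small, $\mathrm{err}_N$ is comparable to the error of $\y'$ as an approximation of $f$, uniformly for $f$ in a ball.

A normalized cascade is a cascade on $\R^{m-1}$, so Theorem \ref{th:main} gives the first claim. For general bounded cascades, append a linear module that puts $y'_1$ in the first coordinate. Then \eqref{eq:classical} shows that, for fixed $K$ and $J$, the set of $f$ attaining $\mathrm{err}_N\le J\varepsilon_N$ for all $N$ is nowhere dense when $\varepsilon_N=o(N^{-2\alpha/d})$. This gives the lower bound.

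For the upper bound, run the construction of Appendix \ref{ap:upper} on $\y'$, with the following changes. Say that a function of one variable has \emph{length} $L$ on a set if it agrees there with a composition of $L$ piecewise linear functions with $O(1)$ pieces each. If $\psi$ has length $L$, then the shear $y'_a\pe\psi(y'_b)$, or its inverse, costs $L+2$ modules of fixed size. Indeed, copy $y'_b$ into $z$, apply the $L$ functions to $z$, and add $\pm z$ to $y'_a$. The vector $\y'$ changes only by shears, so it remains injective in $\x$.

On $[-2^j,2^j]$, the distance to $\Z$ is $t\mapsto|t|$ followed by the folds $t\mapsto\min(t,2^i-t)$ for $i=j,\dots,0$. Each periodic shear at level $k$ therefore costs $O(k+1)$ modules. Apart from the table lookup in Step 4 of Lemma \ref{le:update}, an update thus costs $O((k+1)^2)$ modules.

We replace that lookup. Let $D$ be the least power of two with $D^2\ge n$. In Step 3, send the $\log_2D$ low bits of the address to $u$ and the remaining bits to $u'$. The required type is then a table entry $\tau(u,u')\in\{0,\dots,T-1\}$, with $0\le u,u'<D$; unused entries are $0$. Execute
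\[
w\pe\sum_{a<D}\tau(a,u')(2T)^a,\qquad w\pe T(2T)^u,\qquad \hat\tau\pe\mathrm{scan}(w).
\]
After the first two instructions, exactly one base-$2T$ digit of $w$ is at least $T$, and it equals $T+\tau(u,u')$. The function $\mathrm{scan}$ returns this digit minus $T$.

All three functions have length $O(D)$. For the first two, consider any function $\{0,\dots,D-1\}\to[0,\infty)$. Subtract $D$, and then send the resulting negative integers to their values one at a time. Each step is the identity outside an interval of radius $1/2$ around the point being moved.

For $\mathrm{scan}$, apply the following map for $j=D-1,\dots,0$. It fixes negative integers. It sends an integer $w\in[0,(2T)^{j+1})$ with $e=\lfloor w/(2T)^j\rfloor$ to $w-e(2T)^j$ if $e<T$, and to $T-1-e$ otherwise. This needs $O(T)=O(1)$ pieces. Finish with $w\mapsto-1-w$.

These three instructions are simulated as in Step 2, at a cost of $O(D+k+1)$ modules each. Stage $k$ now has $O(2^{kd/2})$ modules and error $O(2^{-\alpha k})$. Hence $\mathrm{err}_N\le CN^{-2\alpha/d}$. \hfill$\square$

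\section{Conclusion}

Requiring every state of a network to approximate the target has an exact cost. For fixed-size ReLU modules and state dimension at least $18(d+1)$, it lowers the optimal H\"older exponent from $2\alpha/d$ to $2\alpha/(d+\alpha)$. The reason is that a state which is already close to the target rarely takes an unpredictable branch. Freeing a single coordinate, such as the common shift of the logits, removes this cost.

\appendix

\section{Constructive Proof}\label{ap:upper}

We prove Theorem \ref{th:main}(a). In this appendix, constants depend only on $d,m,\alpha$, and ``fixed'' means independent of $f$ and of the level $k$. PL means continuous and piecewise linear, with finitely many pieces unless the function is periodic.

\paragraph{Preliminaries.}
Extend $f$ to $\R^d$ by composing it with the nearest-point projection onto $\X$. Put
\[
\delta_k=2^{-\lfloor\alpha k\rfloor},\qquad \omega(t)=\mathrm{dist}(t+\tfrac14,\Z)-\tfrac14,\qquad [v]_L=\max(-L,\min(v,L)).
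\]
The triangle wave $\omega$ has period $1$, and $\omega(t)=t$ for $|t|\le1/4$.

A \emph{shear} is an operation $y_a\pe\psi(y_b)$ with $a\ne b$ and $\psi$ PL. Suppose $\psi$ has $P$ pieces on a compact interval $I$. On states with $y_b\in I$, the shear is a composition of $P+1$ ramp blocks. The first, placed to the left of $I$, adds $\psi(\min I)$, and the others add the pieces from left to right. Every partial composition adds a value of $\psi|_I$, so it moves the state by at most $\max_I|\psi|$.

\begin{lemma}\label{le:macro}
Let $\Psi$ be a fixed PL function of $p\le d+2$ variables. Suppose $d+2$ auxiliary variables hold $0$. Let $r$ be another variable, let $l_1,\dots,l_p$ be affine functions of $O(1)$ further variables, and let $\lambda\in\R$. Then $r\pe\lambda\Psi(l_1,\dots,l_p)$ can be performed by $O(1)$ shears with at most two pieces each. They write only to $r$ and the auxiliary variables, and they return the latter to $0$.
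\end{lemma}

\noindent\textbf{Proof.}
Every PL function on $\R^p$ is a finite signed sum of maxima of at most $p+1$ affine functions \cite[Theorem 1]{WS}. It suffices to add a multiple of $\max(g_0,\dots,g_p)$, with each $g_t$ affine. Load the auxiliary variables with $z_1=g_0-g_1$ and $z_t=g_{t-1}+\sigma(z_{t-1})-g_t$ for $2\le t\le p$. The maximum equals $g_p+\sigma(z_p)$. Add its multiple to $r$, and undo the loading. \hfill$\square$

\paragraph{Encoding.}
Call the $m$ coordinates \emph{registers}. Divide them into two \emph{banks} $A$ and $B$ of at least $9d+9$ registers each, with the first $d$ coordinates in $A$. Each bank has three kinds of registers, whose \emph{payloads} $p_j^k(\x)$ are as follows.
\begin{itemize}
\item There are $2d$ \emph{input registers}, with $p_j^k(\x)=\langle\mathbf a_j,\x\rangle$. Any $d$ of the vectors $\mathbf a_j\in\R^d$ are linearly independent.
\item There are $4d$ \emph{position registers}, with $p_j^k(\x)=\pi_j(2^k\x)$. Here $\pi_j=\langle\mathbf b_j,\Gamma\rangle$, and
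\[
\Gamma(\ttt)=\big(\omega(t_l),\,\omega(t_l+\tfrac14)\big)_{l\le d}
\]
embeds $\R^d/\Z^d$ in $\R^{2d}$. Any $2d$ of the vectors $\mathbf b_j\in\R^{2d}$ are linearly independent.
\item The remaining registers, at least $3d+9$, are \emph{work registers}, with $p_j^k=0$.
\end{itemize}
Scale the vectors so that $|p_j^k|\le1/8$ on $\X$.

Fix disjoint nondegenerate closed intervals $J_1,\dots,J_m\subset(0,1)$. Let $\kappa_j$ equal $0$ on $[0,\min J_j]$, equal $1$ on $[\max J_j,1]$, be affine on $J_j$, and satisfy $\kappa_j(t+1)=\kappa_j(t)+1$. Apply it to vectors coordinatewise. Let $\Lambda$ be the nodal basis function at $0$ of the standard $\Z^d$-periodic triangulation of $\R^d$, so that $\sum_{\ii}\Lambda(\cdot-\ii)=1$. Define
\[
q_j^k(\x)=\sum_{\ii\in\Z^d}\Big\lfloor\frac{f_j(2^{-k}\ii)}{\delta_k}\Big\rfloor\,\Lambda\big(\kappa_j(2^k\x)-\ii\big),\qquad
Y_j^k=\delta_k\,(q_j^k+p_j^k).
\]
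The H\"older condition gives
\begin{equation}\label{eq:close}
|\delta_kq_j^k-f_j|\le C\delta_k\ \text{ on }\R^d,\qquad |Y_j^k-f_j|\le C\delta_k\ \text{ on }\X .
\end{equation}
A bank is \emph{at level $k$} if $y_j=Y_j^k(\x)$ for all its registers $j$ and all inputs $\x\in\X$.

Register $j$ is \emph{clean at} $\ttt\in\R^d$ if no coordinate of $\ttt$ lies in $J_j+\Z$. The intervals are disjoint, so at each $\ttt$ all but at most $d$ registers are clean. If $j$ is clean at $2^k\x$, then
\[
q_j^k(\x)\in\Z,\qquad \omega\big(Y_j^k(\x)/\delta_k\big)=p_j^k(\x).
\]

\paragraph{Increments.}
We will need to add the following functions to registers, in units of $\delta_k$:
\begin{equation}\label{eq:incr}
F=(Y_j^{k+1}-Y_j^{k-1})/\delta_k\quad(k\ge1),\qquad F=Y_j^1-x_j\quad(k=0),
\end{equation}
where $x_j=0$ for $j>d$. There is a fixed finite list of PL functions $\beta_0,\dots,\beta_{T-1}$ such that each of these $F$ has the form
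\begin{equation}\label{eq:type}
F(\x)=\ell(\x)+\beta_{\tau(\ii)}(2^k\x-\ii)\qquad\text{whenever }\ii\in\Z^d,\ 2^k\x-\ii\in[-1,2]^d .
\end{equation}
Here $\ell$ is linear with bounded coefficients, and $\tau(\ii)\in\{0,\dots,T-1\}$ is the \emph{type} of the cell $\ii$.

To see this for $k\ge1$, note that $\delta_{k\pm1}/\delta_k\in\{\frac12,1,2\}$. Subtract the integer $\lfloor f_j(2^{-k}\ii)/\delta_k\rfloor$ from both functions $\delta_{k\pm1}q_j^{k\pm1}/\delta_k$. Only $O(1)$ nodal coefficients matter on the given cube, and they are now bounded elements of $\frac12\Z$. As functions of $2^k\x-\ii$, the relevant basis functions and the position payloads depend only on $j$ and on $\ii$ modulo $2$. The input payloads form $\ell$. For $k=0$, the coefficients are bounded because $\|f\|_\infty\le1$, and the same argument applies. In particular, $|F|\le M_0$ on $\X$ for a fixed $M_0$.

\begin{lemma}[Update]\label{le:update}
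Suppose one bank is at level $k$, and all coordinates are bounded by a constant. Let $o$ be a register of the other bank, and let $F$ be one of the level-$k$ functions \eqref{eq:incr}. There is a sequence of $O(2^{k(d+\alpha)/2})$ ramp blocks that adds $\delta_kF(\x)$ to $y_o$ and restores all other coordinates, for every $\x\in\X$. All intermediate states are within $O(\delta_k)$ of the starting state.
\end{lemma}

\noindent\textbf{Proof.}
Put $R=2^{\alpha k}$. All states below are bounded. A $\delta_k$-periodic shear with $O(1)$ pieces per period therefore costs $O(R)$ ramp blocks. Except for $o$, all registers mentioned belong to the bank at level $k$.

\medskip\noindent\textbf{1. Certifying that registers are clean.}
Fix $\ttt_0\in[0,1)^d$. Choose $0<r_0\le1/8$ so that every register clean at $\ttt_0$ is clean throughout
\[
U=\ttt_0+[-r_0,r_0]^d+\Z^d .
\]
Choose a set $\Pi$ of $3d$ position registers clean at $\ttt_0$. For $j\in\Pi$, define the \emph{gate}
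\[
s_j=\chi\big(\omega(y_j/\delta_k)-\pi_j(\ttt_0)\big).
\]
Here $\chi$ is a PL trapezoid with values in $[0,1]$, equal to $1$ on $[-\zeta,\zeta]$ and to $0$ outside $(-2\zeta,2\zeta)$.

Suppose all gates are positive. At least $2d$ registers in $\Pi$ are clean at $\ttt=2^k\x$, and each of them gives $|\pi_j(\ttt)-\pi_j(\ttt_0)|<2\zeta$. Hence $\|\Gamma(\ttt)-\Gamma(\ttt_0)\|\le C\zeta$. For a small enough fixed $\zeta$, this forces $\ttt\in U$. Conversely, all gates equal $1$ when $\ttt$ lies in a small periodic open neighborhood $V\subset U$ of $\ttt_0$. Thus
\begin{equation}\label{eq:gates}
2^k\x\in V\ \Longrightarrow\ \text{all }s_j=1,\qquad\qquad \text{all }s_j>0\ \Longrightarrow\ 2^k\x\in U .
\end{equation}

By compactness of the torus, finitely many such sets $V_1,\dots,V_G$ cover $\R^d$. Choose periodic PL functions $\lambda_g\ge0$ that vanish off $V_g$ and satisfy $\sum_g\lambda_g\ge M_0$. All these choices are fixed. Put $L_0=0$, $L_g=\lambda_1+\dots+\lambda_g$, and
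\[
F_g(\x)=[F(\x)]_{L_g(2^k\x)}-[F(\x)]_{L_{g-1}(2^k\x)} .
\]
Then $F=\sum_gF_g$ and $|F_g|\le M_0$. Also $F_g(\x)=0$ unless $2^k\x\in V_g$. It suffices to add each $\delta_kF_g$ separately, so fix $g$ and its data $\ttt_0,U,V,\Pi$.

Call $\x\in\X$ \emph{valid} if $2^k\x\in U$. A valid input can be written uniquely as $2^k\x=\ii+\ttt_0+\xi^*$, with $\xi^*\in[-r_0,r_0]^d$ and
\[
\ii\in\mathcal I=\{-1,\dots,2^{k+2}-2\}^d,\qquad n:=|\mathcal I|=2^{(k+2)d}.
\]
By \eqref{eq:type}, there is a fixed PL function $\Psi_g$ on $\R^{d+2}$ such that
\begin{equation}\label{eq:Psi}
F_g(\x)=\Psi_g\big(\tau(\ii),\ell(\x),\xi^*\big)\qquad\text{for valid }\x .
\end{equation}
Indeed, this prescribes a fixed PL function on a compact polyhedron, and such a function extends to the whole space.

\medskip\noindent\textbf{2. Running a program in the fractional parts.}
Choose $d$ input registers and $2d+9$ work registers that are clean at $\ttt_0$. The payloads of these input registers are read-only variables, and $\x$ is a linear function of them. The work registers hold variables that start at $0$. These are the $d+2$ auxiliary variables of Lemma \ref{le:macro}, together with
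\[
\xi_1,\dots,\xi_d,\quad u,\ u',\ e,\ h,\ w,\ \hat\tau,\ v .
\]
An \emph{instruction} is $r\pe\psi(r')$, where $r$ is a work variable, $r'\ne r$ is any variable, and $\psi$ has $O(1)$ pieces.

Given a finite program, let $M\ge n$ bound all its variables on all valid inputs. We represent a work variable $r$ in register $a$ by $y_a=\delta_k(q_a^k+\eta r)$, for a small $\eta>0$. If $r'$ is in register $b$, the instruction becomes the periodic shear
\[
y_a\pe\delta_k\eta\;\psi\Big(\big[\eta^{-1}\omega(y_b/\delta_k)\big]_M\Big).
\]
The factor $\eta^{-1}$ is omitted when $r'$ is read-only. If $\eta M\le1/8$, the simulation is exact on valid inputs. On \emph{every} input, the shear moves the state by at most $\delta_k\eta\max_{[-M,M]}|\psi|$. Each instruction costs $O(R)$ ramp blocks.

We take $\eta$ so small that all shears of the program together, including the special one in Step 4, move any state by at most $\delta_k$. We also require $\eta M_0<\mu/4$, where $\mu=1/(24d)$.

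The variable $e$ will repeatedly hold a digit in $\{0,\dots,5\}$. To \emph{clear} it for the $s$-th time, execute
\[
h\pe6^se,\qquad e\me\lfloor h/6^s\rfloor .
\]
At the second instruction, $h$ is an integer in $[0,6^{s+1})$ whose digit of weight $6^s$ is $e$. On such integers, the floor agrees with a PL function with $O(1)$ pieces.

\medskip\noindent\textbf{3. Computing the address.}
Let $u(\ii)\in\{0,\dots,n-1\}$ be obtained by interleaving the binary digits of $i_1+1,\dots,i_d+1$. Each aligned block of $2^{dj}$ consecutive addresses corresponds to a cube of side $2^j$ in $\mathcal I$. We call these cubes \emph{dyadic}.

Load $\xi_l=2^kx_l-(\ttt_0)_l+1=i_l+1+\xi_l^*$. For $j=k+1,\dots,0$ and $l=1,\dots,d$, execute
\[
e\pe\mathbf 1[\xi_l\ge2^j-\tfrac12],\qquad \xi_l\me2^je,\qquad u\pe2^{dj+l-1}e,
\]
and clear $e$. The variable $\xi_l$ is always within $1/8$ of an integer, so the indicator can be replaced by a PL function with three pieces. After $O(k+1)$ instructions, $u=u(\ii)$ and $\xi=\xi^*$.

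\medskip\noindent\textbf{4. Looking up the type.}
Let $a$ be the register holding $u$. It is clean throughout $U$, so $q_a^k$ has a constant integer value $q(\ii)$ on the patch $2^{-k}(\ii+\ttt_0+[-r_0,r_0]^d)$. Thus, on valid inputs,
\begin{equation}\label{eq:physical}
y_a=\delta_k\big(q(\ii)+\eta\,u(\ii)\big).
\end{equation}
List the cells as $\ii_1,\dots,\ii_n$ in lexicographic order of $(q(\ii),u(\ii))$. Since $\eta n<1$, the value \eqref{eq:physical} increases strictly along this list. Put $u_s=u(\ii_s)$ and $u_0=0$.

\emph{The list has a short description.} We claim that
\begin{equation}\label{eq:gaps}
\sum_{s=1}^n\log_2\big(2+|u_s-u_{s-1}|\big)\le Cn .
\end{equation}
Fix $0\le j\le k+2$. Put two cells in the same class if they have the same value of $q$ and lie in the same dyadic cube of side $2^j$. By \eqref{eq:close} and the H\"older condition, $q$ takes at most $C2^{\alpha j}$ values on such a cube. There are therefore at most $Cn2^{-(d-\alpha)j}$ classes. Each class is consecutive in the list, and its addresses differ by less than $2^{dj}$. Hence
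\[
\#\{s:|u_s-u_{s-1}|\ge2^{dj}\}\le Cn2^{-(d-\alpha)j}.
\]
Summing over $j$ proves \eqref{eq:gaps}, because $\alpha<d$.

\emph{Words.} Interpret the digits $0,\dots,5$ as the following commands, in order:
\[
\text{do nothing},\quad u\mapsto u+1,\quad u\mapsto u-1,\quad u\mapsto u/2,\quad u\mapsto2u,\quad \hat\tau\pe\sigma(1-|u|).
\]
An integer $\Delta$ can be added to $u$ with at most $3\lceil\log_2(1+|\Delta|)\rceil$ commands. For each binary digit of $|\Delta|$, starting with the lowest, add that digit with the sign of $\Delta$ and halve. Then double once for each halving.

Let the word $W_s$ add $u_{s-1}-u_s$ to $u$ and then repeat command $5$ exactly $\tau(\ii_s)$ times. If it starts with $u=u(\ii)-u_{s-1}$, it ends with $u=u(\ii)-u_s$. It adds $\tau(\ii_s)$ to $\hat\tau$ if $\ii=\ii_s$, and adds nothing otherwise. Each $W_s$ has length $O(k+1)$, and their total length is $O(n)$ by \eqref{eq:gaps}.

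Put $D=\lceil\sqrt{n/R}\,\rceil$. Then $k+1=O(D)$, again because $\alpha<d$. Cut the list greedily into $O(n/D)$ consecutive runs, each with total word length $O(D)$. For a run starting at $s$, concatenate a word that adds $-u_{s-1}$ with the words of the run. Pad the results to a common length $D'=O(D)$, and read them as base-$6$ integers, with the first command as the leading digit. Executing the word of the run that contains $\ii$, starting from $u=u(\ii)$, produces $\hat\tau=\tau(\ii)$.

\emph{Fetching.} The runs occupy disjoint intervals of the values \eqref{eq:physical}. Hence a single nonperiodic shear, which reads $y_a$ and has $O(n/D)$ pieces, adds the correct integer to the variable $w$. Take it to be constant on each of these intervals, affine between them, and constant beyond them. It moves every state by at most $\delta_k\eta\,6^{D'}$.

\emph{Decoding.} For $j=D'-1,\dots,0$, execute $e\pe\lfloor w/6^j\rfloor$ and $w\me6^je$, carry out command $e$, and clear $e$. To carry out the command, let $A_e$ be its invertible affine action on $u$, and execute
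\[
\hat\tau\pe\sigma\big(1-|u|-|e-5|\big),\qquad u'\pe A_eu,\qquad u\me A_e^{-1}u',\qquad u\pe u',\qquad u'\me u .
\]
This replaces $u$ by $A_eu$ and returns $u'$ to $0$.

Each of these operations takes $O(1)$ instructions by Lemma \ref{le:macro}. For the second and third, the constant term of $A_e^{\pm1}$ is a fixed PL function of $e$. Its linear term has the form $c_eu=M'\Psi(e,u/M')$. Here $M'$ bounds $|u|$ and $|u'|$, and $\Psi$ is a fixed PL function with $\Psi(e,t)=c_et$ for $e\in\{0,\dots,5\}$ and $|t|\le1$.

Finally, execute $v\pe\Psi_g(\hat\tau,\ell(\x),\xi)$ by Lemma \ref{le:macro}. By \eqref{eq:Psi}, we now have $v=F_g(\x)$ on valid inputs. Let $\mathcal P$ be the composition of all the shears in Steps 3 and 4. It writes only to work registers and does not read $y_o$. It is undone by the opposite shears in reverse order. Its cost in ramp blocks is
\[
O(DR+n/D)=O(\sqrt{nR})=O(2^{k(d+\alpha)/2}).
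\]

\medskip\noindent\textbf{5. Cancelling the invalid runs.}
Let $b$ be the register holding $v$. Choose a PL function $\rho_0$ with $O(1)$ pieces such that $|\rho_0|\le M_0$, with $\rho_0(t)=t/\eta$ for $|t|\le\eta M_0$ and $\rho_0(t)=0$ for $|t|\ge\mu/2$. Put $\rho=\rho_0\circ\omega$ and
\[
E(\y)=\sum_{S\subseteq\Pi}(-1)^{|S|}\,\rho\Big(y_b/\delta_k+\mu\sum_{j\in S}s_j\Big).
\]
Let $\mathcal Q$ be the operation $y_o\pe\delta_kE(\y)$. For each $S$, we can add $\delta_k\mu s_j$ to $y_b$ for all $j\in S$, add $(-1)^{|S|}\delta_k\rho(y_b/\delta_k)$ to $y_o$, and undo the additions to $y_b$. So both $\mathcal Q$ and $\mathcal Q^{-1}$ consist of $O(1)$ periodic shears, each of size $O(\delta_k)$.

Run $\mathcal Q^{-1}$, $\mathcal P$, $\mathcal Q$, $\mathcal P^{-1}$ in this order. For every input, the net effect is
\[
y_o\pe\delta_k\big(E(\mathcal P\y)-E(\y)\big),
\]
with all other coordinates restored. The gates are the same at $\y$ and at $\mathcal P\y$. We check that $E(\mathcal P\y)-E(\y)=F_g(\x)$.

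\smallskip\noindent\textbf{Case 1: some gate $s_j$ is zero.}
The terms $S$ and $S\cup\{j\}$ cancel for $j\notin S$, whatever $y_b$ holds. Both values of $E$ are zero. Also $F_g(\x)=0$, because $2^k\x\notin V$ by \eqref{eq:gates}.

\smallskip\noindent\textbf{Case 2: all gates are positive.}
The input is valid by \eqref{eq:gates}. So $y_b/\delta_k$ is an integer, and $\mathcal P$ increases it by $\eta F_g(\x)$. If $F_g(\x)=0$, the two values of $E$ agree. Otherwise $2^k\x\in V$, and all gates equal $1$. For $S\ne\emptyset$, the argument of $\rho$ then exceeds an integer by an amount in $[\mu/2,1/4]$, so that term vanishes. The term $S=\emptyset$ gives $E(\y)=0$ and $E(\mathcal P\y)=F_g(\x)$.

\smallskip
Every intermediate displacement is $O(\delta_k)$. Repeating the construction for $g=1,\dots,G$ proves the lemma. \hfill$\square$

\paragraph{Base Case.}
The initial state is $(\x,0)$. For $j\in B$, the function $Y_j^0|_\X$ belongs to a fixed finite list of PL functions. Apply Lemma \ref{le:macro} directly to the coordinates, using $d+2$ zero coordinates of $A$ as auxiliary variables. This brings $B$ to level $0$ with $O(1)$ ramp blocks and bounded states. Then apply Lemma \ref{le:update} with $k=0$ to each register of $A$, which brings $A$ to level $1$. Call all of this stage $0$.

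\paragraph{Inductive Step.}
At the start of stage $k\ge1$, one bank is at level $k$ and the other is at level $k-1$. Apply Lemma \ref{le:update} to each register of the second bank, which brings it to level $k+1$. By \eqref{eq:close}, all states of the stage are within $C\delta_k$ of $f$.

\paragraph{Global Approximation.}
If block $N$ belongs to stage $k$, then
\[
N\le C\sum_{j\le k}2^{j(d+\alpha)/2}\le C2^{k(d+\alpha)/2},\qquad\text{so}\qquad
\|\phi_N-f\|_\infty\le C2^{-\alpha k}\le CN^{-\gamma}.
\]
Every block is a homeomorphism, so TR holds at every layer. This proves Theorem \ref{th:main}(a). \hfill$\square$

\section{Capacity of Progressive Cascades}\label{ap:lower}

We first find a target that spends little volume near any hyperplane.

\begin{lemma}\label{le:slab}
Every open ball in $C^\alpha$ contains a map $f_0$ for which there is a constant $L$ with
\[
\mathrm{vol}\{\x\in\X:|\langle\theta,f_0(\x)\rangle-b|\le t\}\le Lt
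\qquad\text{for all }\theta\in S^{m-1},\ b\in\R,\ t>0 .
\]
\end{lemma}

\noindent\textbf{Proof.}

\noindent\textbf{1. A random perturbation.}
Fix $\beta$ with $\alpha<\beta<d$. With independent standard Gaussian vectors $Z_{k,\ii}\in\R^m$, put
\[
G(\x)=\sum_{k\ge0}2^{-\beta k}\sum_{\ii\in\{0,\dots,2^k\}^d}Z_{k,\ii}\;\sigma\big(1-\|2^k\x-\ii\|_\infty\big).
\]
The $k$-th term has expected $C^\alpha$ norm $O((k+1)2^{(\alpha-\beta)k})$, so $G\in C^\alpha$ almost surely. Let $g$ be the center of the ball. Fix $\lambda>0$ so small that $f_0=g+\lambda G$ lies in the ball with positive probability. We show that the conclusion holds almost surely.

Suppose $\x$ is at distance at least $r$ from a finite set $Y\subset\X$, where $0<r\le\sqrt d$. Take the least $k$ with $2\sqrt d\,2^{-k}\le r$. One of the level-$k$ hat functions is at least $1/2$ at $\x$ and vanishes on $Y$. Its coefficient is independent of all the others, so
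\begin{equation}\label{eq:lnd}
\mathrm{Var}\big(G_1(\x)\mid G_1|_Y\big)\ge c\,r^{2\beta}.
\end{equation}

\noindent\textbf{2. An integral bound.}
Choose $\eta\in(0,1)$ with $\beta':=\beta\big(1+(1+3^d)\eta\big)<d$, and an even integer $q>m/\eta$. Constants may now depend on these choices and on $g,\lambda$.

For distinct points $\x_1,\dots,\x_q$, let $\Sigma$ be the covariance matrix of the variables $G_1(\x_j)$. Let $r_j$ be the distance from $\x_j$ to the earlier points, with $r_1=1$. Let $\tilde r_j$ be its distance to all the other points. The determinant of $\Sigma$ is the product of the successive conditional variances. Also, $1/(\Sigma^{-1})_{jj}$ is the variance of $G_1(\x_j)$ given all the others. Thus \eqref{eq:lnd} gives
\[
\det\Sigma\ge c\prod_jr_j^{2\beta},\qquad(\Sigma^{-1})_{jj}\le C\tilde r_j^{-2\beta}.
\]

If $\x_{\nu(j)}$ is a nearest neighbor of $\x_j$, then $\tilde r_j\ge r_{\max(j,\nu(j))}$. Points that share a nearest neighbor are seen from it at mutual angles of at least $60^\circ$, so there are at most $3^d$ of them. Hence $\prod_j\tilde r_j\ge c\prod_jr_j^{1+3^d}$.

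For $\eta'\in\{0,\eta\}$ and fixed $c_0>0$, H\"older's inequality for a Gaussian vector now gives
\begin{equation}\label{eq:gauss}
\int_{\R^q}\prod_j|\xi_j|^{\eta'}e^{-c_0\xi^{\top}\Sigma\xi}\,d\xi
\le C(\det\Sigma)^{-1/2}\prod_j(\Sigma^{-1})_{jj}^{\eta'/2}
\le C\prod_jr_j^{-\beta'} .
\end{equation}
Since $\beta'<d$, the last expression is integrable over $\X^q$. To see this, integrate successively over $\x_q,\dots,\x_1$.

\medskip\noindent\textbf{3. A bound in all directions.}
For $p=(\theta,b)$ and $t>0$, put
\[
e_p(\x,\xi)=e^{\mathrm i\xi(\langle\theta,f_0(\x)\rangle-b)},\qquad
L_t(p)=\frac1{2\pi}\int_\X\int_\R e^{-t^2\xi^2/2}\,e_p(\x,\xi)\,d\xi\,d\x .
\]
Thus $L_t(\theta,\cdot)$ is the distribution of $\langle\theta,f_0\rangle$ under volume, convolved with a Gaussian of variance $t^2$.

Let $p'=(\theta',b')$ satisfy $\|p-p'\|\le1$, and consider
\[
\Delta=\Big|\,\mathbb E\prod_{j\le q}(e_p-e_{p'})(\x_j,\xi_j)\Big| .
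\]
The moments of $f_0(\x)$ are bounded uniformly in $\x$, so $\Delta\le C\|p-p'\|^q\prod_j|\xi_j|$.

For a second bound, expand the product. Each of the $2^q$ expectations has modulus
\[
\exp\Big(-\frac{\lambda^2}2\mathrm{Var}\sum_j\xi_j\langle\theta_j,G(\x_j)\rangle\Big),\qquad\theta_j\in\{\theta,\theta'\}.
\]
The components of $G$ in any orthonormal basis are independent copies of $G_1$. The vectors $\theta$ and $\theta'$ have the same component along their bisector, and it is at least $\sqrt3/2$. The variance is therefore at least $\frac34\xi^\top\Sigma\xi$.

A weighted geometric mean of the two bounds gives
\[
\Delta\le C\|p-p'\|^{\eta q}\prod_j|\xi_j|^\eta\,e^{-c_0\xi^\top\Sigma\xi}.
\]
Integrate this using \eqref{eq:gauss}, and treat $L_t(p)$ itself in the same way with $\eta'=0$. Uniformly in $t$, we obtain
\[
\mathbb E|L_t(p)-L_t(p')|^q\le C\|p-p'\|^{\eta q},\qquad \mathbb E|L_t(p)|^q\le C .
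\]
The parameter set $S^{m-1}\times[-B,B]$ has dimension $m<\eta q$. The Kolmogorov--Chentsov estimate therefore bounds the expected supremum of $L_t$ over this set by a constant $C_B$ independent of $t$.

By Fatou's lemma, almost surely, for every integer $B$, these suprema stay bounded along some sequence $t\to0$. Take $B>\|f_0\|_\infty+1$ and pass to weak limits. All the distributions of $\langle\theta,f_0\rangle$ have densities with one common bound, which proves the lemma. \hfill$\square$

\bigskip\noindent\textbf{Proof of Proposition \ref{pr:cap}.}
Constants now depend on $d,m,\alpha,K$ and $\mathcal U$. We use the bound of Warren \cite{Warren}, in the form that allows zero signs \cite{PR}: a family of $S\ge1$ polynomials of degree at most $\Delta\ge1$ in $P$ real variables has at most $(C_*S\Delta)^P$ sign patterns, where $C_*$ is absolute.

\medskip\noindent\textbf{1. Test functions.}
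Take $f_0\in\mathcal U$ from Lemma \ref{le:slab}. For $1/h\in\mathbb N$, divide $\X$ into $n=h^{-d}$ cubes with centers $\x_\nu$. For $s\in\{\pm1\}^n$, put
\[
f^s(\x)=f_0(\x)+a\,h^\alpha\sum_\nu s_\nu\,\sigma\big(1-2\|\x-\x_\nu\|_\infty/h\big)\,\mathbf e_1 .
\]
For a small constant $a>0$, independent of $h$, all these maps lie in $\mathcal U$.

We may assume $3\varepsilon_N\le a$, since otherwise both inequalities are trivial. Choose $h$ with $3\varepsilon_N\le ah^\alpha\le6\varepsilon_N$. Then $n\ge c\,\varepsilon_N^{-d/\alpha}$. By density, each $s$ has a cascade with $\|\phi_i-f^s\|_\infty\le2\varepsilon_i$ for all $i\le N$. This cascade satisfies
\begin{equation}\label{eq:shatter}
\|\phi_i-f_0\|_\infty\le8\varepsilon_i\quad(i\le N),\qquad
\mathrm{sign}\big(\phi_N(\x_\nu)-f_0(\x_\nu)\big)_1=s_\nu\quad\text{for all }\nu.
\end{equation}

\noindent\textbf{2. Most branches are known in advance.}
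Write the half-spaces of each module as $\{\langle\theta,\y\rangle\ge b\}$ with $\|\theta\|=1$. The \emph{branch} of a point is its membership pattern in these half-spaces. Module $i\ge2$ is \emph{undecided} at $\nu$ if
\[
|\langle\theta,f_0(\x_\nu)\rangle-b|\le8\varepsilon_{i-1}
\]
for one of its half-spaces. Module $1$ is always undecided. At every other module, \eqref{eq:shatter} shows that $\phi_{i-1}(\x_\nu)$ takes the same branch as $f_0(\x_\nu)$.

On each cube, $f_0$ varies by at most $Ch^\alpha\le C\varepsilon_{i-1}$. By Lemma \ref{le:slab}, module $i\ge2$ is therefore undecided for at most $Cn\varepsilon_{i-1}$ indices $\nu$. By Markov's inequality, at least half of the indices have at most
\[
T=C\Big(1+\sum_{i<N}\varepsilon_i\Big)
\]
undecided modules. Call all such indices \emph{good}.

\medskip\noindent\textbf{3. Counting.}
The half-spaces and affine pieces of the $N$ modules are described by $P\le CN$ real parameters. The \emph{record} of a cascade is the list of signs of
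\[
\langle\theta,f_0(\x_\nu)\rangle-b\pm8\varepsilon_{i-1},
\]
over all $\nu$, all modules $i\ge2$, and their half-spaces. These are at most $2KNn$ affine functions of the parameters, so there are at most $(CNn)^P$ records. The record determines the good indices, the undecided modules, and the branches at all other modules.

Fix a record. For each good $\nu$, at most $2^{KT}$ sequences of branches are compatible with it. Along any one sequence, the $KN$ half-space tests and the final difference in \eqref{eq:shatter} are polynomials in the parameters of degree at most $N+1$. The signs of all these polynomials identify the true sequence, one module at a time, and hence determine $s_\nu$.

So each record allows at most $(CN^2n2^{KT})^P$ patterns on its good indices, and at most $2^{n/2}$ patterns on the rest. All $2^n$ patterns occur, so
\[
2^n\le2^{n/2}\,(CNn)^P\,(CN^2n2^{KT})^P .
\]
It follows that $n\le CN(T+\log2N+\log n)$. Using $\log n\le n/(2CN)+\log(2CN)$, we absorb the last term and obtain \eqref{eq:cap}.

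For \eqref{eq:classical}, declare every module undecided. Only the sign condition in \eqref{eq:shatter} is then needed, and the same count applies with $T=N$. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{th:main}(b).}
Replacing $\varepsilon_N$ by $N^{-1}+\sup_{i\ge N}\varepsilon_i$, we may assume that it is positive and decreasing. It is still $o(N^{-\gamma})$, because $\gamma<1$.

For integers $K,J\ge1$, let $\mathcal E_{K,J}$ be the set of maps that have a cascade in $\mathcal M_K$ with $\|\phi_N-f\|_\infty\le J\varepsilon_N$ for all $N$. Suppose $\mathcal E_{K,J}$ is dense in some ball. Since $\gamma<1$, inequality \eqref{eq:cap} gives
\[
\varepsilon_N^{-d/\alpha}\le CN\Big(\log2N+\sum_{i<N}\varepsilon_i\Big)=o(N^{2-\gamma}).
\]
But $\gamma d/\alpha=2-\gamma$, so $\varepsilon_N=o(N^{-\gamma})$ implies $\varepsilon_N^{-d/\alpha}/N^{2-\gamma}\to\infty$. This is a contradiction. Every $\mathcal E_{K,J}$ is therefore nowhere dense, and their union is meager. \hfill$\square$

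\end{document}
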